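\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{\it Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}

\title{Sine-skewed circular distributions with unknown base density and unknown skewing function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Key words}: Circular statistics; Identifiability; Minimax rate; Semiparametric efficiency; Sine-skewed circular distributions

\begin{abstract}
A sine-skewed circular model is usually fitted after choosing a symmetric base density and a skewing function. We show that its location can be estimated without making either choice. A density is sine-skewed about a direction if and only if the product of its values at opposite points is symmetric about that direction. If the base is bounded, the skewing function is monotone and this product is not constant, nearly antipodal pairs of observations estimate the location at the root-$n$ rate, up to finitely many rotations. No smoothness is needed. We also give a confidence set that is valid at every sample size for all bases and all monotone skewing functions. Under regularity conditions, we find the semiparametric efficiency bound in closed form and attain it. When the log base density is a convex increasing function of the cosine, as for the von Mises and wrapped Cauchy densities, the location, the base and the monotone skewing function are jointly identifiable. Under uniform bounds on this family, the minimax rate for the location is $n^{-1/6}$, the same as in the three-parameter sine-skewed von Mises model.
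\end{abstract}

\section{Introduction}\label{Intro}
Asymmetric circular data are often modelled by perturbing a symmetric density \citep{UJ09}. A widely used form of this construction is
\begin{equation}
f(\theta)=2f_0(\theta-\mu)\,G(\sin(\theta-\mu)), \label{model}
\end{equation}
where $\mu$ is a location, the base density $f_0$ is symmetric about zero, and the skewing function $G:[-1,1]\to[0,1]$ satisfies $G(x)+G(-x)=1$. Any skewness parameter is absorbed in $G$. \citet{AP11} take $G(x)=(1+\lambda x)/2$, and \citet{LV17} allow other monotone functions. The extended sine-skewed (ESS) distributions of \citet{MSA24} take $G(x)=G_m(\lambda x)$, where $G_m$ is the distribution function with density proportional to $(1-x^2)^m$ on $[-1,1]$. The circular arctan-skewed distributions of \citet{LL26} also have the form \eqref{model} with monotone $G$. So do the circular distributions of \citet{BRAL22}, once an even factor is moved into the base.

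Estimation in these models rests on parametric choices of $f_0$ and $G$. Identifiability was proved for linear $G$ under conditions on the moments of a parametric base by \citet{MSA22}. It was proved for $G_m$ with a fixed integer $m$ and a von Mises or wrapped Cauchy base by \citet{MSA24}. Singularity of the Fisher information has been characterized at symmetric densities \citep{LV14,SLL26}, while the likelihood theory of \citet{MSA24} takes nonsingularity as an assumption. The choice of $G$ is also difficult. In the simulations of \citet{MSA24}, neither of two information criteria found the true order among five candidates in more than 162 of 1000 replications. This raises the question of what the data determine when neither $f_0$ nor $G$ is specified.

On the real line they determine nothing about the location, because every density is skew-symmetric about every point \citep{WBG04}. Semiparametric methods therefore keep a model for one factor. \citet{MGT05} specify the base, and \citet{MKG13} take the form of the selection mechanism from the sampling procedure. The circle is different. The sine takes each value in $(-1,1)$ twice, and \eqref{model} applies the same skewing at both points. We show that this single restriction supports a full theory of estimation. Put $q(\theta)=f(\theta)f(\theta+\pi)$. The main results are as follows.
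\begin{enumerate}
\item If $f_0$ is bounded, $G$ is monotone and $q$ is not constant, then $\mu$ is estimable at the rate $n^{-1/2}$, up to an explicit finite group of rotations (Theorem \ref{thm:rootn}). There is also a confidence set whose coverage at every $n$ requires only that $G$ be monotone (Theorem \ref{thm:conf}).
\item Suppose also that $f$ is positive with finite Fisher information, that $q$ has least period $\pi$, and that the slope of $G$ is bounded away from zero. Then the efficient information is an explicit positive integral, and an explicit estimator attains it (Theorem \ref{thm:eff}).
\item If $\log f_0$ is a convex increasing function of the cosine and $G$ is monotone, the triple $(\mu,f_0,G)$ is identifiable without exception (Theorem \ref{thm:ident}). Under uniform bounds, the minimax rate for $\mu$ over this family is $n^{-1/6}$, which is already the best rate in the sine-skewed von Mises model (Theorem \ref{thm:minimax}).
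\end{enumerate}
We know of no earlier identification or estimation result for \eqref{model} with both functions unknown.

Several tools are borrowed. Our basic statistic is the kernel $U$-statistic for an integrated squared density \citep{HM87}, with the kernel shifted by $\pi$. Root-$n$ estimation of such functionals normally requires smoothness \citep{BR88}. Here only a phase is needed, and its bias is controlled by the monotonicity of $G$. The confidence set is close in idea to the conditional independence test under monotonicity of \citet{HSBS25}. The efficient estimator uses a growing number of moment conditions, as in \citet{Ne88}. The lower bound $n^{-1/6}$ comes from the cancellation familiar from the skew-normal family \citep{HL14}; the new part is the matching nonparametric upper bound.

Section \ref{Sec2} defines the families, and Section \ref{Sec3} treats their characterization and identifiability. Section \ref{Sec4} develops the estimators and the confidence set. Section \ref{Sec5} gives the minimax rate, and Section \ref{Sec6} discusses the scope of the results. All proofs are in Appendix \ref{appendix}.

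\section{Nonparametric sine-skewed circular distributions}\label{Sec2}
Angles are taken modulo $2\pi$, and $|\theta-\theta'|$ denotes arc distance. Integrals without limits are over $[-\pi,\pi)$. Functions that agree almost everywhere are identified. ``Monotone'' means nondecreasing or nonincreasing. We call $\mu$ a \emph{location} of $f$ if \eqref{model} holds for some base density and some measurable skewing function.

It is convenient to write $w(t)=2G(\sin t)-1$, so that
\begin{equation}
f(\mu+t)=f_0(t)\{1+w(t)\},\qquad w(-t)=w(t+\pi)=-w(t). \label{w}
\end{equation}
If $G$ is monotone, then $w$ has constant sign on $[0,\pi/2]$, its absolute value is nondecreasing there, and its total variation on the circle is at most 4.

We call $q(\theta)=f(\theta)f(\theta+\pi)$ the \emph{antipodal product}. It has period $\pi$, and by \eqref{w},
\begin{equation}
q(\mu+t)=f_0(t)f_0(t+\pi)\{1-w(t)^2\}, \label{q}
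\end{equation}
which is even in $t$. For bounded $f$, its trigonometric moments therefore satisfy
\begin{equation}
\psi_j:=\int e^{2\ii j\theta}q(\theta)d\theta=a_je^{2\ii j\mu},\qquad a_j:=\int q(\mu+t)\cos(2jt)\,dt\in\mathbb{R}. \label{psi}
\end{equation}
Thus $f_0$ and $G$ enter $\psi_j$ only through a real factor.

Some results concern a shape-restricted family. Let $\cF$ be the set of triples $(\mu,f_0,G)$ such that $G$ is monotone and
\begin{equation*}
f_0(t)=\exp\{\ell(\cos t)\},
\end{equation*}
where $\ell$ is continuous, convex, nondecreasing and nonconstant on $[-1,1]$. Up to additive constants, the von Mises density has $\ell(x)=\kappa x$, and the wrapped Cauchy density has $\ell(x)=-\log(1+\rho^2-2\rho x)$. Sums of log-convex functions are log-convex, so all finite mixtures of such bases are included. In particular, $\cF$ contains the ESS von Mises (ESS-vM) and ESS wrapped Cauchy (ESS-WC) distributions of all real orders $m\geq0$.

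\section{Some theoretical results}\label{Sec3}
\subsection{Characterization}
The symmetry of $q$ is the only restriction that \eqref{model} places on a density.

\begin{proposition}\label{prop:char}
Let $f$ be a circular density.
\begin{itemize}
\item[(i)] An angle $\mu$ is a location of $f$ if and only if $q(\mu+t)=q(\mu-t)$. In that case
\begin{equation}
f_0(t)=\frac{f(\mu+t)+f(\mu-t)}{2},\qquad G(\sin t)=\frac{f(\mu+t)}{2f_0(t)}\quad\text{where } f_0(t)>0. \label{recover}
\end{equation}
\item[(ii)] Let $f$ be bounded, with a location $\mu$. If $q$ is constant, every angle is a location. Otherwise $q$ has least period $\pi/k$, where $k=\gcd\{j\geq1:a_j\neq0\}$, and the locations are exactly $\mu+l\pi/(2k)$, $l\in\mathbb{Z}$.
\end{itemize}
\end{proposition}

Both kinds of ambiguity occur with monotone skewing functions.

\begin{example}\label{ex:vM}
The von Mises density has constant $q$. For every $\delta$,
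\[
e^{\kappa\cos(t-\delta)}=e^{\kappa\cos\delta\cos t}\cosh(\kappa\sin\delta\sin t)\,\{1+\tanh(\kappa\sin\delta\sin t)\}.
\]
It is therefore sine-skewed about every direction, with logistic $G$. The known singularity of the Fisher information at $\lambda=0$ is the infinitesimal form of this identity.
\end{example}

\begin{example}
For $r,\lambda\in(0,1)$, the density $(1+r\cos\theta)(1+\lambda\sin\theta)/(2\pi)$ has a cardioid base and a linear skewing function about both $0$ and $\pi/2$.
\end{example}

\subsection{Identifiability}
Within $\cF$, all ambiguity disappears.

\begin{theorem}\label{thm:ident}
\begin{itemize}
\item[(i)] The family $\cF$ is identifiable: two triples in $\cF$ with the same density have the same $\mu$, $f_0$ and $G$.
\item[(ii)] For a triple in $\cF$, either $a_1>0$ or $q$ is constant. If $G$ is continuous, $q$ is constant only when $f_0$ is von Mises and $G\equiv1/2$.
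\end{itemize}
\end{theorem}

Part (i) contains the two identifiability propositions of \citet{MSA24}. It also compares triples with different orders, different types of skewing function and different types of base.

\section{Parameter estimation}\label{Sec4}
Let $\Theta_1,\ldots,\Theta_n$, $n\geq2$, be a random sample from \eqref{model}. We use the following conditions.
\begin{itemize}
\item[A1] $f_0$ is bounded and $G$ is monotone.
\item[A2] $f$ is positive and absolutely continuous on the circle, $\int f'^2<\infty$, and $q$ has least period $\pi$.
\end{itemize}
By Theorem \ref{thm:ident}(ii), both hold for the ESS-WC distributions with $|\lambda|<1$ and the ESS-vM distributions with $0<|\lambda|<1$. A statement ``modulo $c$'' refers to the estimation error reduced to $[-c/2,c/2)$. We write
\begin{equation*}
W(t)=2q(\mu+t)\{f_0(t)+f_0(t+\pi)\}.
\end{equation*}

\subsection{Estimation from antipodal pairs}
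Let $K_\eta(t)=(2\eta)^{-1}I_{\{|t|\leq\eta\}}$, and let $\hat f_\eta(\theta)=n^{-1}\sum_iK_\eta(\theta-\Theta_i)$. Throughout, $h=n^{-3/4}$. We estimate $\psi_j$ by
\begin{equation*}
\hat\psi_j=\frac{1}{n(n-1)}\sum_{i\neq l}e^{2\ii j\Theta_i}K_h(\Theta_i-\Theta_l-\pi).
\end{equation*}
Equation \eqref{psi} suggests two estimators:
\begin{equation*}
\hat\mu=\frac12\arg\hat\psi_1,\qquad
\tilde\mu\in\mathop{\rm argmin}_{\nu}\sum_{j\geq1}2^{-j}\bigl|\Imag(\hat\psi_je^{-2\ii j\nu})\bigr|.
\end{equation*}
The first is the axial mean direction of the nearly antipodal pairs in the sample. Of its two values, we take one with $\sum_i\cos(\Theta_i-\hat\mu)\geq0$.

\begin{theorem}\label{thm:rootn}
Suppose that A1 holds.
\begin{itemize}
\item[(i)] If $q$ is not constant and has least period $\pi/k$, then $\tilde\mu-\mu=O_p(n^{-1/2})$ modulo $\pi/(2k)$.
\item[(ii)] If $a_1\neq0$, then, modulo $\pi/2$,
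\begin{equation}
\sqrt n(\hat\mu-\mu)\mathop{\longrightarrow}_d N\Bigl(0,\ \frac{1}{4a_1^2}\int W(t)\sin^2(2t)\,dt\Bigr). \label{clt}
\end{equation}
\item[(iii)] For every triple in $\cF$ with nonconstant $q$, \eqref{clt} holds without reduction modulo $\pi/2$.
\end{itemize}
\end{theorem}

In parts (i) and (ii), both $f_0$ and $G$ may be discontinuous and may have zeros. The boundary values $\lambda=\pm1$ of the ESS distributions need no special treatment.

\subsection{A confidence set}
For a candidate location $\nu$, put $t_i=\arcsin|\sin(\Theta_i-\nu)|$. Let $c_i$ and $s_i$ be the signs of $\cos(\Theta_i-\nu)$ and $\sin(\Theta_i-\nu)$, with the sign of zero taken as $+1$. Define
\[
d_i=c_i\sum_{l:\ c_l=-c_i,\ |t_l-t_i|\leq h}\sin(t_i+t_l).
\]
For $\gamma\in(0,1)$, let $\mathcal{C}_n$ be the set of $\nu$ for which
\begin{equation}
\Bigl|\sum_id_is_i\Bigr|\leq\max_x\Bigl|\sum_{i:\,t_i\geq x}d_i\Bigr|+\Bigl\{2\log(2/\gamma)\sum_id_i^2\Bigr\}^{1/2}. \label{conf}
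\end{equation}

\begin{theorem}\label{thm:conf}
For every $n$, every base density and every monotone $G$, we have $P(\mu\in\mathcal{C}_n)\geq1-\gamma$. If A1 holds and $a_1\neq0$, then $\sup_{\nu\in\mathcal{C}_n}|\nu-\mu|=O_p(n^{-1/2})$ modulo $\pi/2$.
\end{theorem}

The coverage holds in particular at and near the von Mises densities, where the usual standard errors of the ESS-vM model fail.

\subsection{Efficiency}
We now improve an initial estimator $\bar\mu$ by using $J=\lceil\log n\rceil$ moments. For $1\leq j,l\leq J$, put
\begin{align*}
\hat b_j&=2j\Real(\hat\psi_je^{-2\ii j\bar\mu}),\qquad \hat z_j=\Imag(\hat\psi_je^{-2\ii j\bar\mu}),\\
\hat V_{jl}&=4\int\sin(2jt)\sin(2lt)\,\hat f_\eta(\bar\mu+t)\hat f_\eta(\bar\mu+t+\pi)^2dt,\qquad\eta=n^{-1/4}.
\end{align*}
Define
\begin{equation*}
\mu^*=\bar\mu+\frac{\hat{\bm b}^T\hat{\bm V}^{-1}\hat{\bm z}}{\hat{\bm b}^T\hat{\bm V}^{-1}\hat{\bm b}},
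\end{equation*}
and set $\mu^*=\bar\mu$ if the ratio is undefined. The ratio does not change when $\pi/2$ is added to $\bar\mu$.

A \emph{path} is a uniformly bounded family of densities $p_\tau$ of the form \eqref{model}, with monotone skewing functions, which passes through $(f,\mu)$ at $\tau=0$. We require that it be differentiable in quadratic mean at $0$ and that its location $\mu_\tau$ have a derivative $\dot\mu$ there. Regularity of an estimator is understood with respect to these paths.

\begin{theorem}\label{thm:eff}
Suppose that A1 and A2 hold, and put
\begin{equation*}
I^*=\int\frac{q'(\mu+t)^2}{W(t)}\,dt,\qquad
S^*(\theta)=-\frac{q'(\theta)}{f(\theta)\{f_0(\theta-\mu)+f_0(\theta-\mu+\pi)\}}.
\end{equation*}
Then $0<I^*<\infty$, and the following hold.
\begin{itemize}
\item[(i)] If $\bar\mu-\mu=O_p(n^{-1/2})$, then $\mu^*$ is regular and
\begin{equation}
\sqrt n(\mu^*-\mu)=\frac{1}{I^*\sqrt n}\sum_{i=1}^nS^*(\Theta_i)+o_p(1)\mathop{\longrightarrow}_dN(0,1/I^*). \label{eff}
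\end{equation}
For $\bar\mu=\tilde\mu$, this holds modulo $\pi/2$.
\item[(ii)] Suppose that $|G(x)-G(y)|\geq c|x-y|$ for some $c>0$ and all $x,y$. Then the limit distribution of every regular estimator has variance at least $1/I^*$. Hence $\mu^*$ is efficient.
\end{itemize}
\end{theorem}

The extra condition in (ii) holds for every ESS skewing function with $0<|\lambda|<1$.

\begin{example}\label{ex:info}
For a von Mises base, with $I_0$ the modified Bessel function of order zero,
\[
I^*=\frac{1}{2\pi I_0(\kappa)}\int\frac{w(t)^2w'(t)^2}{\{1-w(t)^2\}\cosh(\kappa\cos t)}\,dt.
\]
In the ESS-vM family this is of order $\lambda^4$ as $\lambda\to0$, and it is exponentially small as $\kappa\to\infty$.
\end{example}

The positivity of $I^*$ also verifies condition A6 of \citet{MSA24} for their two models, apart from the known singular case.

\begin{corollary}\label{cor:fisher}
For every real $m\geq0$, the $3\times3$ Fisher information matrix is nonsingular in the ESS-WC model when $0<\rho<1$ and $|\lambda|<1$, and in the ESS-vM model when $\kappa>0$ and $0<|\lambda|<1$.
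\end{corollary}

\subsection{The base density and the skewing function}
Define $\bar f_0(t)$, and $\bar G(\sin t)$ for $|t|\leq\pi/2$, by substituting $\bar\mu$ and $\hat f_\eta$ in \eqref{recover}, with $\eta=n^{-1/3}$ and $0/0=1/2$.

\begin{proposition}\label{prop:G}
If $f$ has bounded variation and $\bar\mu-\mu=O_p(n^{-1/2})$, then
\[
\int|\bar f_0-f_0|+\int_{-\pi/2}^{\pi/2}|\bar G(\sin t)-G(\sin t)|f_0(t)\,dt=O_p(n^{-1/3}).
\]
\end{proposition}

This is the usual rate for estimating a monotone function. With $\bar\mu=\hat\mu$, the proposition applies to every triple in $\cF$ with nonconstant $q$.

\section{The minimax rate}\label{Sec5}
The limit theorems above are pointwise, and Example \ref{ex:info} shows that they deteriorate near the von Mises densities. We now give a uniform result which includes those densities. For $M\geq4$, let $\cF_M$ be the set of triples in $\cF$ with
\[
1/M\leq\ell'\leq M\qquad\text{and}\qquad G\geq1/M.
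\]
Let $\cF_M^{\rm vM}$ be its three-parameter subfamily with von Mises base and $G(x)=(1+\lambda x)/2$.

\begin{theorem}\label{thm:minimax}
There are constants $c,C>0$, depending only on $M$, such that for all $n$,
\[
cn^{-1/6}\leq\inf_{T_n}\sup_{\cF_M^{\rm vM}}E|T_n-\mu|\leq\inf_{T_n}\sup_{\cF_M}E|T_n-\mu|\leq Cn^{-1/6},
\]
where the infima are over all estimators. The upper bound is attained by an estimator that also satisfies \eqref{eff} at every member of $\cF_M$ for which A2 holds.
\end{theorem}

The proof rests on a trichotomy. If the skewing is weak, the mean direction is close to $\mu$. If $q$ is far from constant, its axis gives $\mu$. In the remaining case $w$ is close to a square wave, whose third and fifth harmonics give $\mu$, because convexity prevents the base from imitating them.

\section{Discussion}\label{Sec6}
For inference on the location, the order of an ESS distribution need not be selected. The estimator $\hat\mu$ uses neither the order nor the base family. It is root-$n$ consistent at every ESS-WC distribution and at every ESS-vM distribution with $\lambda\neq0$. Over $\cF_M$, dropping both parametric assumptions also leaves the worst-case rate unchanged.

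The constants can nevertheless be large. By Example \ref{ex:info}, the information is very small for concentrated data, which contain few antipodal pairs. Theorem \ref{thm:eff} shows that no regular estimator avoids this loss when the base is unrestricted. A small parametric standard error for such data therefore comes mostly from the assumed forms of $f_0$ and $G$.

The results are theoretical, and we have not studied the estimators numerically. The choices of $h$ and $J$ were made for convenience, and the confidence set is conservative. Theorem \ref{thm:minimax} assumes that $G$ is bounded away from zero; we have not treated the minimax problem without that bound.

\appendix
\section{Proofs of the results}\label{appendix}
We write $Pg=\int gf$, $P_ng=n^{-1}\sum_ig(\Theta_i)$ and $e_j(t)=\sin(2jt)$. Norms of functions refer to Lebesgue measure. The positive constants $c$ and $C$ may change from line to line.

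\subsection{Proof of Proposition \ref{prop:char}}
Necessity in (i) is \eqref{q}, and \eqref{recover} follows from \eqref{w}. For sufficiency, take $\mu=0$ and define $f_0$ by \eqref{recover}. For $|t|\leq\pi/2$, put
\[
G(\sin t)=\frac{f(t)+f(\pi-t)}{f(t)+f(\pi-t)+f(-t)+f(t-\pi)},
\]
with $0/0=1/2$. This is a skewing function. The nonnegative vectors $(f(t),f(-t))$ and $(f(\pi-t),f(t-\pi))$ have determinant $q(t)-q(-t)=0$. Each is therefore a multiple of $(G(\sin t),G(-\sin t))$. Adding coordinates shows that the multipliers are $2f_0(t)$ and $2f_0(\pi-t)$. This gives \eqref{model} at $t$ and at $\pi-t$.

By (i) and \eqref{psi}, an angle $\nu$ is a location if and only if $a_j\sin(2j(\nu-\mu))=0$ for all $j\geq1$. This is no restriction if $q$ is constant. Otherwise $k$ divides every $j$ with $a_j\neq0$ and is an integer combination of finitely many of them. Hence the least period is $\pi/k$, and the condition is equivalent to $\sin(2k(\nu-\mu))=0$. \hfill$\square$

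\subsection{Proof of Theorem \ref{thm:ident}}
The function $\ell(x)+\ell(-x)$ is even and convex, so it is nondecreasing on $[0,1]$. Thus both factors $f_0(t)f_0(t+\pi)$ and $1-w(t)^2$ in \eqref{q} are nonincreasing on $(0,\pi/2)$. Consequently,
\[
a_1=4\int_0^{\pi/4}\{q(\mu+t)-q(\mu+\pi/2-t)\}\cos(2t)\,dt\geq0,
\]
with equality only if $q$ is constant. If $q$ is not constant, $\psi_1=a_1e^{2\ii\mu}$ therefore determines $\mu$ modulo $\pi$.

Suppose that $q$ is constant. If $q\equiv0$, then $|w|=1$. If $q>0$, both factors are constant. In that case $\ell(x)+\ell(-x)$ is constant, so $\ell$ is concave as well as convex, and $f_0$ is von Mises. In either case $w(t)=\varepsilon\,\mathrm{sign}(\sin t)$ for a constant $\varepsilon$. Continuity of $G$ forces $\varepsilon=0$, which proves (ii).

If $\varepsilon\neq0$, then $f$ is continuous except for jumps at $\mu$ and $\mu+\pi$. If $\varepsilon=0$, then $f$ is a nonuniform von Mises density with mean direction $\mu$. These cases are distinguished by $f$ itself, so $f$ always determines $\mu$ modulo $\pi$. Finally,
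\begin{equation}
E\cos(\Theta-\mu)=\int_{-\pi/2}^{\pi/2}\bigl\{e^{\ell(\cos t)}-e^{\ell(-\cos t)}\bigr\}\cos t\,dt>0, \label{poscos}
\end{equation}
which separates $\mu$ from $\mu+\pi$. Since $f_0>0$, \eqref{recover} then determines $f_0$ and $G$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rootn}}
By rotation, we take $\mu=0$ in this and the next two subsections. For a $\pi$-periodic function $\phi$, define
\begin{gather*}
\hat Q(\phi)=\frac{1}{n(n-1)}\sum_{i\neq l}\phi(\Theta_i)K_h(\Theta_i-\Theta_l-\pi),\\
L_h\phi(t)=\phi(t)(K_h*f)(t+\pi)+(K_h*(\phi f))(t+\pi),\qquad L\phi(t)=2\phi(t)f(t+\pi).
\end{gather*}

\begin{lemma}\label{lem:U}
Under A1, the following hold for real $\pi$-periodic functions, which are assumed bounded in (a)--(c).
\begin{itemize}
\item[(a)] $\hat Q(\phi)=E\hat Q(\phi)+(P_n-P)L_h\phi+R_n$, where $ER_n^2\leq C\|\phi\|_\infty^2n^{-5/4}$.
\item[(b)] $|E\hat Q(\phi)-\int\phi q|\leq C\|\phi\|_\infty\|K_h*f-f\|_1$.
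\item[(c)] If $\phi$ is odd, then $|E\hat Q(\phi)|\leq2\|f_0\|_\infty^2\|\phi\|_\infty h$.
\item[(d)] If $\phi_n\to\phi$ in $L^2$, then $L_h\phi_n\to L\phi$ in $L^2$.
\end{itemize}
\end{lemma}
{\sc Proof}. $\hat Q(\phi)$ is a $U$-statistic with kernel $H(x,y)=\frac12\{\phi(x)+\phi(y)\}K_h(x-y-\pi)$, and $2EH(x,\Theta)=L_h\phi(x)$. The degenerate term of its Hoeffding decomposition satisfies
\[
ER_n^2\leq\frac{2EH^2}{n(n-1)}\leq\frac{\|\phi\|_\infty^2\|f\|_\infty}{n(n-1)h},
\]
which gives (a). Part (b) follows from $E\hat Q(\phi)=\int\phi(x)f(x)(K_h*f)(x+\pi)dx$. By \eqref{w}, this expectation equals
\[
\iint\phi(x)f_0(x)f_0(y+\pi)\bigl[\{1-w(x)w(y)\}+\{w(x)-w(y)\}\bigr]K_h(x-y)\,dx\,dy.
\]
If $\phi$ is odd, the contribution of $1-w(x)w(y)$ changes sign under $(x,y)\mapsto(-x,-y)$, and so vanishes. For the other term, use $\int|w(x)-w(x-v)|dx\leq4|v|$ and $\int|v|K_h(v)dv=h/2$. This proves (c).

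The operators $L_h$ have norm at most $2\|f\|_\infty$ on $L^2$. Moreover, $K_h*(\phi f)\to\phi f$ in $L^2$, and $K_h*f\to f$ boundedly and in measure. This proves (d). \hfill$\square$

\medskip
If $\phi_1$ and $\phi_2$ are odd and $\pi$-periodic, then $\phi_1\phi_2q$ is invariant under $t\mapsto-t$ and $t\mapsto t+\pi$. Averaging $f(t+\pi)$ over these symmetries gives
\begin{equation}
PL\phi_1=2\int\phi_1q=0,\qquad P(L\phi_1L\phi_2)=4\int\phi_1\phi_2\,q\,f(\cdot+\pi)=\int\phi_1\phi_2W. \label{cov}
\end{equation}
Since $\Imag\hat\psi_j=\hat Q(e_j)$, Lemma \ref{lem:U} gives $E(\Imag\hat\psi_j)^2\leq C/n$ uniformly in $j$. It also gives $\Real\hat\psi_j\to a_j$ in probability for each $j$. For every $\nu$,
\begin{equation}
|\Real\hat\psi_j|\,|\sin(2j\nu)|\leq|\Imag(\hat\psi_je^{-2\ii j\nu})|+|\Imag\hat\psi_j|. \label{tri}
\end{equation}
By the definition of $\tilde\mu$, it follows that
\[
\sum_j2^{-j}|\Real\hat\psi_j|\,|\sin(2j\tilde\mu)|\leq2\sum_j2^{-j}|\Imag\hat\psi_j|=O_p(n^{-1/2}).
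\]
Hence $\sin(2j\tilde\mu)=O_p(n^{-1/2})$ whenever $a_j\neq0$. Write $k$ as an integer combination of finitely many such $j$, and use $|\sin(x\pm y)|\leq|\sin x|+|\sin y|$. This gives $\sin(2k\tilde\mu)=O_p(n^{-1/2})$, which is (i).

By Lemma \ref{lem:U} and \eqref{cov}, $\sqrt n\Imag\hat\psi_1=\sqrt nP_nLe_1+o_p(1)$ converges to $N(0,\int e_1^2W)$. Since $\hat\mu=\frac12\arctan(\Imag\hat\psi_1/\Real\hat\psi_1)$ modulo $\pi/2$, (ii) follows. In case (iii) we have $a_1>0$ by Theorem \ref{thm:ident}, so the same formula holds modulo $\pi$ with probability tending to one. By \eqref{poscos} and the law of large numbers, the correct one of the two values is chosen with probability tending to one. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:conf}}
Take $\nu=\mu=0$. By \eqref{w}, given all the pairs $(t_i,c_i)$, the signs $s_i$ are independent with means $w(t_i)$, and the $d_i$ are fixed. On $[0,\pi/2]$ we have $w(t)=\pm\int_0^1I_{\{|w(t)|>y\}}dy$ with a fixed sign, and each set $\{|w|>y\}$ is empty or an upper interval. Hence $|\sum_id_iw(t_i)|$ is at most the first term on the right of \eqref{conf}. By Hoeffding's inequality, $|\sum_id_i\{s_i-w(t_i)\}|$ exceeds the second term with conditional probability at most $\gamma$. This proves the coverage.

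Now let $\nu$ be arbitrary. The ordered pairs $(i,l)$ and $(l,i)$ cancel in $\sum_id_is_i$ unless $s_l=-s_i$. Each remaining pair satisfies $|\Theta_i-\Theta_l-\pi|\leq h$. It contributes $c_is_i\sin(t_i+t_l)$, which is within $h$ of $\sin(2(\Theta_i-\nu))$. For any other pair with $|\Theta_i-\Theta_l-\pi|\leq h$, the angle $\Theta_i-\nu$ is within $h$ of a multiple of $\pi/2$, so $|\sin(2(\Theta_i-\nu))|\leq2h$. Therefore,
\begin{equation}
\sup_\nu\Bigl|\frac{\sum_id_is_i}{2hn(n-1)}-\Imag(\hat\psi_1e^{-2\ii\nu})\Bigr|\leq2h\hat Q(1)=O_p(h). \label{link}
\end{equation}

Let $N$ be the largest number of observations in an arc of length $2h$. Since $f$ is bounded and $nh=n^{1/4}$, Chernoff's inequality and a union bound over $O(1/h)$ arcs give $N=O_p(nh)$. For any $\nu$ and $x$, at most $4N$ of the $t_i$ lie within $h$ of $x$. Thus $|d_i|\leq4N$. In $\sum_{t_i\geq x}d_i$, the pairs with $t_i,t_l\geq x$ cancel, so this sum is at most $(4N)^2$ in absolute value.

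The right side of \eqref{conf} is therefore $O_p(n^{3/2}h)$, uniformly in $\nu$. By \eqref{link}, $\sup_{\nu\in\mathcal{C}_n}|\Imag(\hat\psi_1e^{-2\ii\nu})|=O_p(n^{-1/2})$. Inequality \eqref{tri} with $j=1$ completes the proof. \hfill$\square$

\subsection{Proofs of Theorem \ref{thm:eff} and Corollary \ref{cor:fisher}}
Under A2, $W$ is bounded above and away from zero, and $q'$ is a nonzero element of $L^2$. Hence $0<I^*<\infty$. The function $\phi^*=-q'/W$ is odd and $\pi$-periodic, and $S^*=L\phi^*$. By \eqref{cov}, $PS^*=0$ and $P(S^{*2})=I^*$.

\emph{The expansion.} For $j,l\leq J$, put
\[
V_{jl}=\int e_je_lW,\qquad b_j=2ja_j=\int e_j'q=\int e_j\phi^*W,\qquad z_j=\hat Q(e_j).
\]
The eigenvalues of $\bm V$ lie in $[c,C]$, and $\|\bm b\|\leq C$ by Bessel's inequality. The function $\phi_J=\sum_j(\bm V^{-1}\bm b)_je_j$ is the projection of $\phi^*$ on the span of $e_1,\ldots,e_J$ in $L^2(W\,dt)$. Hence
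\[
\|\phi_J-\phi^*\|_2\to0,\qquad I_J:=\bm b^T\bm V^{-1}\bm b\to I^*,\qquad\|\phi_J\|_\infty\leq C\sqrt J.
\]
Since $\|K_h*f-f\|_1\leq Ch$, Lemma \ref{lem:U} gives $\max_{j\leq J}|\hat\psi_j-a_j|=O_p(Jn^{-1/2})$. Expanding $e^{-2\ii j\bar\mu}$, we obtain
\[
\|\hat{\bm b}-\bm b\|=O_p(J^3n^{-1/2}),\qquad\|\hat{\bm z}-\bm z+\bar\mu\bm b\|=O_p(J^3n^{-1}),\qquad\|\hat{\bm z}\|=O_p(Jn^{-1/2}).
\]
The density $f$ is H\"older continuous of order $1/2$, and the empirical distribution function has uniform error $O_p(n^{-1/2})$. Therefore,
\[
\|\hat f_\eta(\bar\mu+\cdot)-f\|_\infty=O_p(n^{-1/2}/\eta+\eta^{1/2}+n^{-1/4})=O_p(n^{-1/8}).
\]
By \eqref{cov}, $\hat{\bm V}-\bm V$ is $O_p(n^{-1/8})$ in operator norm. So $\hat{\bm V}^{-1}\hat{\bm b}/(\hat{\bm b}^T\hat{\bm V}^{-1}\hat{\bm b})$ is within $O_p(n^{-1/8})$ of $\bm V^{-1}\bm b/I_J$, and
\[
\mu^*=\bar\mu+\frac{\bm b^T\bm V^{-1}(\bm z-\bar\mu\bm b)}{I_J}+o_p(n^{-1/2})=\frac{\hat Q(\phi_J)}{I_J}+o_p(n^{-1/2}).
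\]
Parts (a), (c) and (d) of Lemma \ref{lem:U} give $\hat Q(\phi_J)=P_nS^*+o_p(n^{-1/2})$, which proves \eqref{eff}. The statement for $\tilde\mu$ follows from Theorem \ref{thm:rootn}(i) and the invariance of $\mu^*-\bar\mu$ under quarter turns of $\bar\mu$.

\emph{Regularity.} Let $p_\tau$ be a path with score $S$. Since the path is uniformly bounded, $(p_\tau-f)/\tau\to Sf$ in $L^2$. By \eqref{psi},
\[
\int e_j(\theta-\mu_\tau)p_\tau(\theta)p_\tau(\theta+\pi)\,d\theta=0.
\]
Differentiating at $\tau=0$ gives $P(S\,Le_j)=\dot\mu b_j$. Hence $P(S\,L\phi_J)=\dot\mu I_J$, and in the limit,
\begin{equation}
P(SS^*)=\dot\mu I^*. \label{grad}
\end{equation}
Regularity now follows from \eqref{eff} and Le Cam's third lemma.

\emph{The lower bound.} Let
\[
\Pi g(t)=\tfrac14\{g(t)+g(t+\pi)-g(-t)-g(\pi-t)\}.
\]
This projection keeps exactly the terms $\sin(2jt)$ of the Fourier series of $g$. Put $S_0=-f'/f$. Since $S_0(t)+S_0(t+\pi)=-q'(t)/q(t)$ is odd, $\Pi S_0=-q'/(2q)$. Also,
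\[
\Pi S^*(t)=\phi^*(t)\{f_0(t)+f_0(t+\pi)\}=-\frac{q'(t)}{2q(t)}.
\]
Thus $S^*-S_0$ is a limit in $L^2$ of trigonometric polynomials $g$ with $\Pi g=0$. The odd part of such a $g$ is $r(\sin t)$ for an odd polynomial $r$. Consider
\[
p_\tau(\theta)\propto f(\theta-\tau)\exp\{\tau g(\theta-\tau)\}.
\]
The ratio $p_\tau(\tau+t)/p_\tau(\tau-t)$ shows that $p_\tau$ has the form \eqref{model}, with location $\tau$ and a skewing function whose logit is $\mathrm{logit}\,G+2\tau r$. By the assumption in (ii), this is monotone for small $|\tau|$. So $p_\tau$ is a path with $\dot\mu=1$ and score $S_0+g-Pg$.

By the convolution theorem \citep[Theorem 8.8]{VV00}, the limit distribution of a regular estimator has variance at least $1/P\{(S_0+g-Pg)^2\}$. Letting $g\to S^*-S_0$ proves (ii).

\emph{The corollary.} Both models satisfy A1 and A2 in the stated ranges. Suppose that a linear combination of the three scores vanishes. It is the score of a path, so by \eqref{grad} the coefficient of the location score is zero. The concentration score is even and nonzero. The skewness score has odd part
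\[
\frac{G_m'(\lambda\sin t)\sin t}{2G_m(\lambda\sin t)G_m(-\lambda\sin t)}\not\equiv0.
\]
Hence the other two coefficients are zero as well. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:G}}
Bounded variation gives $E\|\hat f_\eta-f\|_1\leq C\{\eta+(n\eta)^{-1/2}\}$ and $\|f(\bar\mu+\cdot)-f(\mu+\cdot)\|_1\leq C|\bar\mu-\mu|$. Hence $D(t)=\hat f_\eta(\bar\mu+t)-f(\mu+t)$ satisfies $\|D\|_1=O_p(n^{-1/3})$. The result follows from $0\leq\bar G\leq1$ and the identities
\begin{align*}
2\{\bar f_0(t)-f_0(t)\}&=D(t)+D(-t),\\
2f_0(t)\{\bar G(\sin t)-G(\sin t)\}&=\{1-\bar G(\sin t)\}D(t)-\bar G(\sin t)D(-t).
\end{align*}
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:minimax}}
In this subsection, constants depend only on $M$. On $\cF_M$ we have $\underline f\leq f\leq C$ for a constant $\underline f>0$, and $f$ has total variation at most $C$. Define
\[
\zeta_j=\int e^{\ii j\theta}\log f(\theta)\,d\theta=e^{\ii j\mu}(\alpha_j+\ii\beta_j),\qquad\alpha_j,\beta_j\in\mathbb{R}.
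\]
We first present two lemmas.

\begin{lemma}\label{lem:shape}
On $\cF_M$, we have $\alpha_1\geq\pi/M$, $|\beta_1|\leq C$, $0\leq\alpha_2\leq C$ and $\beta_2=0$. For $j=3,5$,
\[
|\alpha_j|\leq C\alpha_2,\qquad|\beta_1-j\beta_j|\leq C\sqrt{\alpha_2}.
\]
\end{lemma}
{\sc Proof}. Put $u=\operatorname{artanh}w$, so that $|u|\leq C$ and
\[
\log f(\mu+t)=\ell(\cos t)+u(t)-\log\cosh u(t).
\]
The Fourier series of $u$ contains only sines of odd order, and that of $\log\cosh u$ only cosines of even order. Hence $\beta_2=0$ and
\[
\alpha_1=\int\ell'(\cos t)\sin^2t\,dt\geq\pi/M.
\]
All the coefficients are bounded, because $\log f$ is. Write $\alpha_2=X+Y$, where
\[
X=\int\ell(\cos t)\cos(2t)\,dt,\qquad Y=-\int\log\cosh u(t)\,\cos(2t)\,dt.
\]

The convex function $\ell$ is an affine function plus a positive mixture of the functions $(x-\cos s)_+$, $0<s<\pi$. Affine functions do not contribute to coefficients of order $j\geq2$. Put $r_j(s)=\int(\cos t-\cos s)_+\cos(jt)\,dt$. Direct integration gives $r_2(s)=\frac23\sin^3s$, and clearly $|r_j(s)|\leq2s(1-\cos s)\leq s^3$. Since $(x-\cos s)_+-(\cos s-x)_+$ is affine, we also have $|r_j(s)|\leq(\pi-s)^3$ for $j\geq2$. Thus $|r_j|\leq Cr_2$. This gives $X\geq0$ and $|\alpha_j|\leq CX$ for $j=3,5$.

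Next, put $u_0=u(\pi/4)$. On $(0,\pi/2)$, the function $u$ has constant sign and $|u|$ is nondecreasing. On that interval,
\[
|\log\cosh u-\log\cosh u_0|\geq c|u^2-u_0^2|\geq c(u-u_0)^2.
\]
Therefore,
\begin{align*}
Y&=4\int_0^{\pi/2}|\log\cosh u-\log\cosh u_0|\,|\cos(2t)|\,dt\\
&\geq c\int_0^{\pi/2}(u-u_0)^2|\cos(2t)|\,dt\geq c\int_0^{\pi/2}(u-u_0)^2dt.
\end{align*}
The last step is Chebyshev's integral inequality: on each half of the interval, $(u-u_0)^2$ and $|\cos(2t)|$ are monotone in the same direction. For odd $j$ we have $\int_0^{\pi/2}j\sin(jt)\,dt=1$, and so
\[
|\beta_1-j\beta_j|=4\Bigl|\int_0^{\pi/2}(u-u_0)\{\sin t-j\sin(jt)\}\,dt\Bigr|\leq C\sqrt Y\qquad(j=3,5).
\]
Since $X$ and $Y$ are nonnegative, both are at most $\alpha_2$. \hfill$\square$

\begin{lemma}\label{lem:stab}
Take two triples in $\cF_M$, and mark the quantities of the second by primes. Put $\delta=|\mu-\mu'|$ and $\Delta=\max_{1\leq j\leq5}|\zeta_j-\zeta_j'|$. Then $\delta^3\leq C\Delta$ and $\alpha_2\delta\leq C\Delta$.
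\end{lemma}
{\sc Proof}. We may assume that $\delta>0$ and that $\Delta$ is smaller than a suitable constant. Since $|\zeta_1|,|\zeta_1'|\geq\pi/M$, the angle between $\zeta_1$ and $\zeta_1'$ is at most $C\Delta$. Hence
\begin{equation}
\delta\leq\arctan(|\beta_1|/\alpha_1)+\arctan(|\beta_1'|/\alpha_1')+C\Delta. \label{first}
\end{equation}
By Lemma \ref{lem:shape}, each arctangent is at most $\pi/2-c$. For small $\Delta$ it follows that $\delta\leq\pi-c$, and so $\sin\delta\geq c\delta$.

Since $\beta_2=\beta_2'=0$,
\[
|\zeta_2-\zeta_2'|^2=(\alpha_2+\alpha_2')^2\sin^2\delta+(\alpha_2-\alpha_2')^2\cos^2\delta.
\]
This gives $\alpha_2+\alpha_2'\leq C\Delta/\delta$, which contains the second claim.

As $\delta=2\cdot3\delta-5\delta$, there is a $j\in\{3,5\}$ with $|\sin(j\delta)|\geq\frac13\sin\delta$. For this $j$, the real part of $e^{-\ii j\mu}(\zeta_j'-\zeta_j)$ gives
\[
|\beta_j'\sin(j\delta)|\leq\Delta+|\alpha_j|+|\alpha_j'|\leq C\Delta/\delta.
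\]
The same bound holds with $\beta_j$ in place of $\beta_j'$. Hence $|\beta_j|+|\beta_j'|\leq C\Delta/\delta^2$. Lemma \ref{lem:shape} and \eqref{first} now yield
\[
\delta\leq C(|\beta_1|+|\beta_1'|+\Delta)\leq C\bigl\{\Delta/\delta^2+(\Delta/\delta)^{1/2}+\Delta\bigr\}.
\]
Whichever of the three terms is largest, $\delta^3\leq C\Delta$. \hfill$\square$

\medskip
\emph{The upper bound.} Take $\eta=n^{-1/2}$ and $\Lambda(y)=\log\max(y,\underline f/2)$. Put $\hat\zeta_j=\int e^{\ii j\theta}\Lambda(\hat f_\eta(\theta))\,d\theta$. For $y\geq0$ and $\underline f\leq y_0\leq C$,
\[
|\Lambda(y)-\log y_0-(y-y_0)/y_0|\leq C(y-y_0)^2.
\]
The linear term $\int e^{\ii j\theta}(\hat f_\eta-f)/f$ has variance at most $C/n$ and bias at most $C\|K_\eta*f-f\|_1\leq C\eta$. For the quadratic term, $E\|\hat f_\eta-f\|_2^2\leq C\{(n\eta)^{-1}+\eta\}$. Hence $E|\hat\zeta_j-\zeta_j|\leq Cn^{-1/2}$, uniformly on $\cF_M$.

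Choose finitely many triples in $\cF_M$ whose vectors $(\zeta_1,\ldots,\zeta_5)$ form a $1/n$-net, in the maximum norm, of the bounded set of all such vectors. Let $\check\mu$ be the location of one whose vector is closest to $(\hat\zeta_1,\ldots,\hat\zeta_5)$. For the true and the selected triples,
\[
\Delta\leq2\max_{j\leq5}|\hat\zeta_j-\zeta_j|+1/n.
\]
Lemma \ref{lem:stab} gives $E|\check\mu-\mu|^3\leq Cn^{-1/2}$, and so $E|\check\mu-\mu|\leq Cn^{-1/6}$.

Now compute $\mu^*$ from $\bar\mu=\check\mu$. Use $\mu^*$ if $|\mu^*-\check\mu|\leq n^{-1/6}$, and use $\check\mu$ otherwise. This adds at most $n^{-1/6}$ to the risk. If A2 holds, then $q(\mu+t)$ is nonincreasing and nonconstant on $(0,\pi/2)$, so
\[
\alpha_2=\frac12\int\log q(\mu+t)\cos(2t)\,dt>0.
\]
By the second claim of Lemma \ref{lem:stab}, $\check\mu-\mu=O_p(n^{-1/2})$. Hence $\mu^*$ satisfies \eqref{eff}, and it is used with probability tending to one.

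\emph{The lower bound.} For small $|\tau|$, the density
\[
p_\tau(\theta)=\frac{\exp\{\cos\tau\cos(\theta+\tau)\}}{2\pi I_0(\cos\tau)}\{1+\sin\tau\sin(\theta+\tau)\}
\]
belongs to $\cF_M^{\rm vM}$ and has location $-\tau$. Since $\cos\tau\cos(\theta+\tau)+\sin\tau\sin(\theta+\tau)=\cos\theta$, we have, uniformly in $\theta$,
\[
\log p_\tau(\theta)=\cos\theta-\tfrac12\tau^2\sin^2\theta-\log\{2\pi I_0(\cos\tau)\}+O(|\tau|^3).
\]
The Hellinger distance between $p_\tau$ and $p_{-\tau}$ is therefore $O(|\tau|^3)$. Take $\tau=cn^{-1/6}$ with $c$ small. Then the two distributions of the sample are within $1/2$ in total variation, while the locations are $2\tau$ apart. By Le Cam's two-point inequality, every estimator has risk at least $\tau/2$ at one of them. \hfill$\square$

\end{document}
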